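# Optimal Sublinear-Query Approximation for Submodular Maximization Subject to a Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

The main cost of submodular maximization is often the evaluation of the objective. Under a cardinality constraint $k$ on $n$ elements, a constant approximation is known to require nearly $n$ evaluations, and $O(n)$ suffice. We determine what can be guaranteed with fewer. For every $k$ and every budget of $q$ queries between $\Theta(\log n)$ and $n$, the optimal approximation ratio for non-negative submodular functions is
$$
\Theta\left(\frac kn+\min\left\{\Big(\frac{qk}{n}\Big)^{1/2},\ \Big(\frac qn\Big)^{1/3},\ \Big(\frac{q^2}{nk}\Big)^{1/3}\right\}\right),
$$
with absolute constants and no logarithmic factors. In particular, for $q\ge\max\{k,n/k^3\}$ the ratio is $\Theta((q/n)^{1/3})$, whereas running a linear-query algorithm on a subsample gives only $\Theta(q/n)$. Our algorithm applies to non-monotone functions, and the matching hardness holds already for monotone ones.

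## 1 Introduction

Many learning tasks ask for a few items that represent a large dataset. Scoring a candidate subset may require a pass over the data, a simulation, or the training of a model. The number of subsets that an algorithm scores therefore often decides whether it can be used.

The score usually has diminishing returns. Let $\mathcal N$ be a ground set of size $n$, let $f\colon2^{\mathcal N}\to\mathbb R_{\ge0}$, and write $f(u\mid S)=f(S\cup\{u\})-f(S)$. The function $f$ is *submodular* if $f(u\mid A)\ge f(u\mid B)$ whenever $A\subseteq B$ and $u\notin B$. It is *monotone* if all these marginals are non-negative. We wish to maximize $f$ over the sets of size at most $k$, given an oracle for its values.

For monotone functions, the greedy algorithm attains the optimal ratio $1-1/e$ with $O(nk)$ queries [19, 20], and $O_\varepsilon(n)$ queries suffice for $1-1/e-\varepsilon$ [8, 16, 17, 18].

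For non-monotone functions, the ratios $1/e$ [7], $0.385$ [5] and $0.401$ [6] were recently improved. The best ratio attainable with polynomially many queries is now known to lie between $0.464$ and $0.471$; see [1, 10, 13]. The fast algorithms include Sample Greedy, which gets $1/e-\varepsilon$ with $O_\varepsilon(n)$ queries [8], and a constant approximation with two queries per element [3]. Tukan, Mualem and Feldman [22] focused on the trade-off between the guarantee and the number of queries, and obtained $0.385$ with $O(n+k^2)$ queries (see also [11]).

All these algorithms use $\Omega(n)$ queries, and the trade-off below this point has remained open. On the hardness side, Kuhnle [16] and Li et al. [17] showed that a constant ratio requires $\Omega(n/k)$ queries. Peng and Rubinstein [21] improved this to $\widetilde\Omega(n)$, for $k$ small enough that a random set does not already achieve the ratio.

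On the algorithmic side, running Sample Greedy on a random subsample, or returning a random set, gives the ratio $\Omega((q+k)/n)$ with $q$ queries. For monotone functions, Kuhnle [16] obtained the ratio $\Omega(1/c)$ deterministically with $\lceil n/c\rceil+c$ queries. We know of no earlier guarantee that decays more slowly than linearly in $q/n$. An algorithm whose queries involve only $O(q)$ elements in total cannot beat $O((q+k)/n)$, since the whole value may lie in one hidden element.

### 1.1 Our contribution

We determine the trade-off up to an absolute constant. Let $\rho(n,k,q)$ be the best ratio that a randomized algorithm making at most $q$ queries can guarantee, in expectation, for all non-negative submodular functions. Define
$$
\alpha(q)=\min\left\{\Big(\frac{qk}{n}\Big)^{1/2},\ \Big(\frac qn\Big)^{1/3},\ \Big(\frac{q^2}{nk}\Big)^{1/3}\right\}.
$$

**Theorem 1.1.** *There is an absolute constant $C_0$ such that, for all $1\le k\le n$ and $C_0\log(2n)\le q\le n$,*
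$$
\rho(n,k,q)=\Theta\big(k/n+\alpha(q)\big).
$$
*The same holds when $f$ is promised to be monotone.*

The algorithm is given by Theorem 3.3 and the hardness by Theorem 4.1. Three cases illustrate the formula.

- If $q\ge\max\{k,n/k^3\}$, the ratio is $\Theta((q/n)^{1/3})$. For $k=\sqrt n$ and $q=n^{0.7}$, this is $n^{-0.1}$, compared with $n^{-0.3}$ for subsampling.
- If $k$ is constant, the ratio is $\Theta(\sqrt{q/n})$.
- If $q\le k^2/n$, no algorithm beats a random set by more than a constant factor.

Inverting the formula, and using Sample Greedy when the resulting budget exceeds $n$, gives the cost of a prescribed ratio.

**Corollary 1.2.** *Let $a\le1/3$ be at least a sufficiently large constant times $k/n$. Up to an additive $O(\log n)$, the number of queries necessary and sufficient for an $a$-approximation is*
$$
\Theta\big(a^2n/k+a^3n+a^{3/2}\sqrt{nk}\big).
$$

For constant $a$, this also removes the logarithmic losses from the lower bound of [21] for finding a solution.

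Our algorithm tests many elements with each query. A valuable element can be masked by the other elements in its test, and these may interact arbitrarily, subject only to submodularity. The main step is to show that whenever the masking is strong, the elements responsible for it can themselves be found cheaply and form a good solution.

The hardness rests on a statement about adaptive subset-sum queries (Theorem 4.2). For a suitable *bounded* random vector, $q$ exact queries can detect a change of magnitude $t\ge1$ in only $O(t^2q)$ of its coordinates.

**Remark.** Several ingredients come from earlier work.

- The plan of computing a guiding set, running a guided algorithm, and returning the better solution is that of [5, 22]. Taking the guiding set from a uniformly random iteration follows the fast local search of [22]. There the guide marks elements to avoid, while here it is added to every test to reduce noise.
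- The acceptance rule and suffix argument of Algorithm 1 are from [16, 17], and [16] also treats a block of elements as one element.
- Finding a large coordinate by comparing random sums is standard for heavy hitters and adaptive sparse recovery [9, 15]. Discarding candidates in rounds is standard in adaptive sensing [14].
- The trace argument in Theorem 4.2 is modeled on lower bounds for adaptive sensing with Gaussian noise [2]. Gaussian weights would cost a logarithmic factor here, which is why we need a version for bounded weights.

## 2 Preliminaries

A query may be any subset of $\mathcal N$, feasible or not, and is answered exactly. The output need not have been queried. Algorithms depend measurably on the answers and are otherwise unrestricted. Logarithms are in base $2$, and all hidden constants are absolute.

We write $S+u$ and $S-u$ for $S\cup\{u\}$ and $S\setminus\{u\}$. We also write $f(B\mid S)=f(S\cup B)-f(S)$ and $a^-=\max\{0,-a\}$. For every $Z$, the function $S\mapsto f(Z\cup S)$ is submodular. Hence
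$$
f(B\mid Z\cup X)\ge f(B\mid Z\cup Y)\qquad\text{if }X\subseteq Y\text{ and }B\cap Y=\varnothing. \tag{1}
$$

Fix an optimal solution $OPT=\{o_1,o_2,\dots\}$, and assume $f(OPT)>0$. Let $w(o_l)=f(o_l\mid\{o_1,\dots,o_{l-1}\})$. Optimality gives $w(o)\ge f(o\mid OPT-o)\ge0$. By submodularity, every set $U$ satisfies
$$
f(OPT\cap U)\ge f(\varnothing)+\sum_{o\in OPT\cap U}w(o), \tag{2}
$$
with equality for $U=\mathcal N$.

We use three known results.

**Lemma 2.1** ([7, Lemma 2.2]). *If $h$ is non-negative and submodular, and a random set $R$ contains each element with probability at most $p$, then $\mathbb E\,h(R)\ge(1-p)h(\varnothing)$.*

**Lemma 2.2** ([8, 12]). *There is a procedure $\mathrm{Select}(U)$ that returns a feasible set of expected value at least $f(OPT\cap U)/4$. It makes no queries if $|U|\le k$, and $O(|U|)$ queries otherwise.*

In the first case, the procedure returns a uniformly random subset of $U$, which is a $1/4$-approximation for unconstrained maximization over $U$ [12]. In the second, it runs the linear-query $(1/e-\varepsilon)$-approximation of [8, Theorem 1.4] on $U$ with $\varepsilon=0.1$.

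**Lemma 2.3** (Efron–Stein; see [4, Theorem 3.1]). *Let $X$ be a bounded function of independent variables $\xi_1,\dots,\xi_s$, and let $X_i$ be a bounded function of all these variables except $\xi_i$. Then $\operatorname{Var}X\le\sum_i\mathbb E(X-X_i)^2$.*

## 3 Method

The algorithm has two parameters: an integer $1\le T\le n$, proportional to the query budget, and a power of two $b=2^L$. Set
$$
\kappa=\min\{k,T\},\qquad g=\lfloor k/\kappa\rfloor,\qquad p=Tbg/n.
$$
A *bundle* is a uniformly random subset of $\mathcal N$ of size $g$. The union of any $\kappa$ bundles is feasible, and for $T\ge k$ a bundle is a single element. A *group* is a sequence of independent bundles whose length is a power of two. Inside $f$, a sequence of bundles stands for its union.

Our basic operation is to *bisect* a group with respect to a set $S$. One step splits the current sequence into its two halves $D$ and $D'$, queries $f(S\cup D)$ and $f(S\cup D')$, and keeps the half with the larger value, breaking ties to the left. The *margin* of the step is $|f(S\cup D)-f(S\cup D')|$. A group of $2^j$ bundles is reduced to one bundle $B$ with $2j$ queries. We denote the resulting random marginal $f(B\mid S)$ by $X_j(S)$.

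The algorithm has three steps. Appendix A gives the intuition behind them.

1. **Noise Reduction (Algorithm 1).** Bisect groups of random lengths and collect the bundles that have large marginals. This yields either a good solution $A$, or a set $Z$ with respect to which bisection rarely finds anything large.
2. **Guided Tournament (Algorithm 2).** Bisect $T$ groups of length $b$ with respect to $Z$, gradually abandoning those with small margins. This screens about a $p$ fraction of the ground set, and keeps a constant fraction of the optimal value in that part.
3. **Selection (Algorithm 3).** Apply Select to the surviving bundles, and return the better of its output and $A$.

### 3.1 Noise reduction

Call a set $Z$ *$(\tau,\eta)$-calm* if $f(Z)\le\kappa\tau$ and
$$
\mathbb E\big[X_j(Z)\,\mathbf 1\{X_j(Z)\ge\tau\}\big]\le\eta\,(j+1)^3\,\tau\qquad\text{for all }0\le j\le L.
$$
The numbers $\tau$ and $\eta$ appear only in the analysis. In particular, no estimate of $f(OPT)$ is needed.

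**Theorem 3.1.** *Algorithm 1 makes $O(T+L)$ queries and returns a feasible set $A$ and a set $Z$. Each element belongs to $Z$ with probability at most $p$. For every $\tau>0$ and $\eta\in(0,1]$, if $\mathbb E f(A)\le\eta\kappa\tau/100$, then $Z$ is $(\tau,\eta)$-calm with probability at least $0.9$.*

> **Algorithm 1: Noise-Reduction$(T,b)$**
>
> 1. Let $S_0\gets\varnothing$.
> 2. For $i=1,\dots,T$:
>    - Set $S_i\gets S_{i-1}$, and draw $j_i\in\{0,\dots,L\}$ with probabilities $\pi_j$ proportional to $(j+1)^{-3}$.
>    - If $\sum_{l<i}(j_l+1)>200T$, skip the rest of the iteration.
>    - Bisect a fresh group of $2^{j_i}$ bundles with respect to $S_{i-1}$, obtaining $B$.
>    - If $f(B\mid S_{i-1})\ge f(S_{i-1})/\kappa$, *accept* $B$ and set $S_i\gets S_{i-1}\cup B$.
> 3. Let $A$ consist of the elements newly added in the last $\kappa$ accepting iterations (in all of them, if there are fewer).
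> 4. Draw $i^*\in\{1,\dots,T\}$ uniformly, and return $A$ and $Z=S_{i^*-1}$.

Long groups are drawn rarely, so an iteration costs $O(1)$ queries on average. The skipping rule turns this into a worst-case bound. Theorem 3.1 is proved in Appendix B.1.

### 3.2 Guided tournament

The next theorem shows that a calm set makes large tests reliable.

**Theorem 3.2.** *Algorithm 2 makes $O(T+L)$ queries and returns a union $U$ of at most $T$ bundles. Moreover, there are absolute constants $\eta,\gamma\in(0,1)$ with the following property. Let $\tau>0$ and $V=f(OPT)/\tau$, and suppose that*
$$
b\le\gamma(V/k)^2,\qquad \kappa+b\le\gamma V,\qquad gb\,(T+b+g)\le\gamma n. \tag{3}
$$
*If the random input $Z$ is $(\tau,\eta)$-calm with probability at least $0.9$, and contains each element with probability at most $\gamma$, then*
$$
\mathbb E f(OPT\cap U)\ge\frac p{32}\,f(OPT).
$$

> **Algorithm 2: Guided-Tournament$(Z,T,b)$**
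>
> 1. Draw $T$ fresh independent groups of $b$ bundles each, and declare them alive.
> 2. For $d=1,\dots,L$:
>    - Perform the $d$-th bisection step, with respect to $Z$, on every living group.
>    - Let the *$d$-score* of a group be the smallest of its first $d$ margins.
>    - Keep alive only the $\lceil T/d^2\rceil$ living groups with the highest $d$-scores.
> 3. Return the union $U$ of the bundles that remain in the living groups.

Bisecting every group completely would cost $2TL$ queries. The tournament avoids the factor $L$ because a group with a valuable element has a large margin at every step, and few other groups do. Theorem 3.2 is proved in Appendix B.2.

### 3.3 Approximation guarantee

**Theorem 3.3.** *There is an absolute constant $C_0$ such that, for $C_0\log(2n)\le q\le n$, some algorithm makes at most $q$ queries and returns a feasible set of expected value $\Omega(k/n+\alpha(q))\cdot f(OPT)$.*

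Let $\eta$ and $\gamma$ be the constants of Theorem 3.2, and let $c=\gamma^2/8$.

> **Algorithm 3: Sublinear-query maximization with parameter $T$**
>
> 1. Let $\alpha\gets\alpha(T)$.
> 2. If $\max\{T,k\}>c\alpha n$, return $\mathrm{Select}(U)$ for a uniformly random set $U$ of size $\max\{T,k\}$.
> 3. Let $b$ be the largest power of two with $Tbg\le c\alpha n$.
> 4. Let $(A,Z)\gets$ Noise-Reduction$(T,b)$ and $U\gets$ Guided-Tournament$(Z,T,b)$.
> 5. Return the better of $A$ and $\mathrm{Select}(U)$.

The theorem follows from the next lemma by taking $T=\lfloor q/C\rfloor$ for a sufficiently large constant $C$, since then $\alpha(T)=\Omega(\alpha(q))$.

**Lemma 3.4.** *Algorithm 3 makes $O(T+\log n)$ queries and has approximation ratio $\Omega(k/n+\alpha(T))$.*

*Proof.* If the algorithm stops on Line 2, it makes $O(T)$ queries. By (2) and Lemma 2.2, its ratio is at least $\max\{T,k\}/(4n)\ge\max\{c\alpha,k/n\}/4$.

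Otherwise, $Tg\le Tk/\kappa=\max\{T,k\}\le c\alpha n$. Thus $b$ exists, $k/n\le\alpha$, and $c\alpha/2<p\le c\alpha$. Also $\alpha\le1$, so $L\le\log n$. If $T\le k$, then $|U|\le Tg\le k$, and if $T>k$, then $|U|\le T$. The query bound follows.

Set $\tau=\alpha f(OPT)/\kappa$, so that $V=\kappa/\alpha$. We verify (3). The definition of $\alpha$ can be written as
$$
\alpha=\min\left\{\Big(\frac{Tk}{n}\Big)^{1/2},\ \Big(\frac{T\kappa}{nk}\Big)^{1/3}\right\},
$$
which gives $n\le Tk/\alpha^2$ and $n\le T\kappa/(k\alpha^3)$. Since $g\ge k/(2\kappa)$, we have $b\le2c\alpha\kappa n/(Tk)$. Substituting the two bounds on $n$ gives
$$
b\le2cV\qquad\text{and}\qquad b\le2c(V/k)^2 .
$$
The latter implies the first condition of (3). As $b\ge1$, it also gives $\kappa\le k\le\sqrt{2c}\,V=\gamma V/2$, and the second condition follows.

For the third condition, note that $\alpha b\le2c\kappa\le T$ and $\alpha g\le k/V\le1$. Therefore
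$$
\frac{gb(T+b+g)}{n}\le\frac{c\alpha(T+b+g)}{T}\le3c\le\gamma .
$$

If $\mathbb E f(A)>\eta\kappa\tau/100=\eta\alpha f(OPT)/100$, we are done. Otherwise, Theorem 3.1 and $p\le\gamma$ show that $Z$ meets the requirements of Theorem 3.2. The expected value of $\mathrm{Select}(U)$ is then at least $pf(OPT)/128\ge c\alpha f(OPT)/256$. ∎

## 4 Matching hardness

**Theorem 4.1.** *For all $1\le k\le n$ and $1\le q\le n$, every randomized algorithm making at most $q$ queries has ratio $O(k/n+\alpha(q))$ on some monotone submodular function.*

Two of the three terms of $\alpha(q)$ come from additive functions, for which a query returns a subset sum. Let
$$
\varphi(z)=30z^2(1-z)^2\quad\text{for }z\in[0,1],\qquad\varphi(z)=0\quad\text{otherwise}.
$$
This is a probability density. The *transcript* of an algorithm is its sequence of queries and answers.

**Theorem 4.2.** *There is an absolute constant $C_2$ for which the following holds. Consider a deterministic algorithm that makes at most $q$ adaptive subset-sum queries to a vector in $\mathbb R^m$. Let $h_1,\dots,h_m$ be $[0,1]$-valued functions of its transcript. Let $\mathbb E$ refer to an input with independent coordinates of density $\varphi$, and let $\mathbb E_{j,t}$ refer to the same input with coordinate $j$ replaced by $t$. Then, for every $t\ge0$,*
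$$
\sum_j\mathbb E_{j,t}h_j\le2\sum_j\mathbb E h_j+C_2\max\{1,t^2\}\,q, \tag{4}
$$
$$
\sum_j\mathbb E h_j\le2\sum_j\mathbb E_{j,t}h_j+C_2\max\{1,t^2\}\,q. \tag{5}
$$

We prove Theorem 4.2 in Appendix B.3.

*Proof of Theorem 4.1.* For each of the three terms of $\alpha(q)$, we bound the ratio by a constant times the sum of that term and $k/n$. Each bound uses a distribution over functions that share the same optimal value. We may therefore fix the coins of the algorithm. On answers that no valid input produces, we let it stop and output $\varnothing$. We may also assume $k\le n/4$. Denote the output by $I$.

**The square-root term.** This is the saturation argument of [16, 17]. Let $\ell=\sqrt{nk/q}$, choose $o\in\mathcal N$ uniformly, and set
$$
f_o(S)=\min\{\ell,\ |S|+\ell\cdot\mathbf 1\{o\in S\}\}.
$$
This function is monotone and submodular, with optimum $\ell$.

Run the algorithm on the function $\min\{\ell,|S|\}$. Its output and its queries of size less than $\ell$ cover at most $q\ell+k$ elements. If $o$ is not among them, the run on $f_o$ is identical and has value at most $k$. The ratio is thus at most
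$$
\frac k\ell+\frac{q\ell+k}{n}=2\sqrt{\frac{qk}n}+\frac kn.
$$

**An additive family.** Fix $t\ge1$. The distribution $\mathcal D(a,m)$ chooses uniformly random disjoint sets $P$ and $J$ of sizes $a$ and $m$. Elements of $P$ have weight $t$, elements of $J$ have independent weights of density $\varphi$, and all other elements have weight $0$. The value $f(S)$ is the total weight of $S$.

Once $P$ and $J$ are fixed, a query to $f$ amounts to a subset-sum query to the weights of $J$. Hence Theorem 4.2 applies with $h_j=\mathbf 1\{j\in I\}$ for $j\in J$.

First, suppose $m\ge1$ and $a+m\le3n/4$. Draw an instance from $\mathcal D(a,m)$, and change the weight of a uniformly random $j\in J$ to $0$. The new instance has distribution $\mathcal D(a,m-1)$. Given this instance, $j$ is uniform among at least $n/4$ elements of weight zero, so it is output with probability at most $4k/n$. Averaging (5), with replacement value $0$, over $P$ and $J$ gives
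$$
\mathbb E_{\mathcal D(a,m)}|I\cap J|\le8mk/n+C_2q. \tag{6}
$$

Now let $1\le m\le n/2$ and $\mu=\min\{k,\ 16mk/n+C_2q\}$. By (6), we have $\mathbb E|I\cap J|\le\mu$ under both $\mathcal D(k,m)$ and $\mathcal D(k-1,m+1)$.

Draw an instance from $\mathcal D(k-1,m+1)$, and change the weight of a uniformly random $j\in J$ to $t$. The result has distribution $\mathcal D(k,m)$, and $j$ is uniform in the new set $P$. Averaging (4) gives
$$
\frac1k\,\mathbb E_{\mathcal D(k,m)}|I\cap P|\le\frac{2\mu+C_2t^2q}{m+1}.
$$
Under $\mathcal D(k,m)$, the optimum is $tk$ and $f(I)\le t|I\cap P|+|I\cap J|$. The ratio is therefore at most
$$
\frac{2\mu+C_2t^2q}{m}+\frac{\mu}{tk}. \tag{7}
$$

**The two cube-root terms.** Take $m=\lfloor n/2\rfloor$ and $t=(n/q)^{1/3}$. Since $\mu\le k$, expression (7) is $O(k/n+(q/n)^{1/3})$. For $q\ge k$, this also gives the bound for the last term.

Suppose then that $q<k$. We may raise $q$ to $\max\{q,k^2/n\}$, because $q$ is only an upper bound on the number of queries, and the last term equals $k/n$ at $q=k^2/n$. Take $m=\lfloor qn/(2k)\rfloor\in[1,n/2]$ and $t=(qn/k^2)^{1/3}\ge1$. Then $\mu=O(q)$, and (7) is
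$$
O\Big(\frac kn+\frac{t^2k}{n}+\frac q{tk}\Big)=O\Big(\frac kn+\Big(\frac{q^2}{nk}\Big)^{1/3}\Big).\qquad∎
$$

## 5 Conclusion

We have determined, up to an absolute constant, the best approximation ratio for submodular maximization under a cardinality constraint, for every $k$ and every query budget from logarithmic to linear. Over a wide range of parameters, halving the required ratio divides the number of queries by about eight, and monotonicity does not change the answer.

The result is asymptotic. The constants in our analysis are large, and we have not evaluated the algorithm empirically. Reducing these constants, and finding the corresponding trade-offs for matroid and knapsack constraints, are natural next steps.

## A Warmup: where the exponents come from

This appendix is informal and is not used in the proofs.

Suppose that $f$ is additive, that $k$ elements have weight $1$, and that all others have weights in $[0,a]$. To obtain a ratio of order $a$, it suffices to find the heavy elements in an $a$ fraction of the ground set. The total weight of $b$ random light elements fluctuates by $O(a\sqrt b)$. Bisection therefore detects a heavy element in a group of about $1/a^2$ elements, and screening $an$ elements takes about $a^3n$ groups.

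Two effects can force smaller groups.

- A submodular function may saturate at the optimal value $k$, which $k/a$ light elements can already reach. Groups of size $k/a$ lead to the term $a^2n/k$.
- When $q<k$, there may be many elements of weight about $ak/q$, because finding $q$ of them yields only $ak$. At density $q/k$, they limit the group size to $q/(a^2k)$. The equation $q\cdot q/(a^2k)=an$ leads to the term $a^{3/2}\sqrt{nk}$.

A general function has marginals at all scales, and they depend on the rest of the group. Lemma B.3 handles this by induction on the group length. If short groups have little noise, bisection finds large marginals efficiently. Calmness then forces large marginals to be rare, which in turn bounds the noise in longer groups.

## B Proofs of the technical theorems and lemmata

### B.1 Proof of Theorem 3.1

Call an iteration *active* if it is not skipped. An active iteration makes at most $2(j_i+1)$ queries, so the total is at most $2(200T+L+1)$. The algorithm draws at most $Tb$ bundles, so each element is drawn with probability at most $p$. Also, $|A|\le\kappa g\le k$.

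The values $f(S_i)$ are non-decreasing. We claim that $f(A)\ge f(S_T)/2$. This is immediate if there are at most $\kappa$ acceptances. Otherwise, let $S'$ be the current set just before the last $\kappa$ acceptances. Then $f(S_T)\ge(1+1/\kappa)^\kappa f(S')\ge2f(S')$. Since $A=S_T\setminus S'$, submodularity and non-negativity give $f(A)\ge f(S_T)-f(S')\ge f(S_T)/2$.

The hypothesis thus gives $\mathbb E f(S_T)\le\eta\kappa\tau/50$, and Markov's inequality gives $\Pr[f(Z)>\kappa\tau]\le0.02$. Since $\mathbb E(j_i+1)<2$, iteration $i^*$ is inactive with probability at most $0.01$.

Let
$$
\Gamma(S)=\sum_j\pi_j\,\mathbb E\big[X_j(S)\mathbf 1\{X_j(S)\ge\tau\}\big].
$$
Whether iteration $i$ is active is determined by the earlier iterations. If it is active and $f(S_{i-1})\le\kappa\tau$, it accepts every bundle of marginal at least $\tau$. Its conditional expected gain is then at least $\Gamma(S_{i-1})$. Summing over the iterations and using $\kappa\le T$,
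$$
\mathbb E\big[\Gamma(Z)\,\mathbf 1\{i^*\text{ is active and }f(Z)\le\kappa\tau\}\big]\le\frac{\mathbb E f(S_T)}T\le\frac{\eta\tau}{50}.
$$
The variable inside the expectation exceeds $\eta\tau/2$ with probability at most $0.04$. Hence, with probability at least $0.93$, both $f(Z)\le\kappa\tau$ and $\Gamma(Z)\le\eta\tau/2$. Since $\pi_j\ge(j+1)^{-3}/2$, such a set $Z$ is calm. ∎

### B.2 Proof of Theorem 3.2

The number of queries is at most $2T+2\sum_{d\le L}\lceil T/d^2\rceil=O(T+L)$.

For the guarantee, rescale $f$ so that $\tau=1$ and $f(OPT)=V$. We will choose absolute constants $C_1$, $c_1\le1$, $\eta<1$ and $\sigma\ge1$, in this order, each depending only on the previous ones. We then set
$$
\gamma=\frac{\eta}{576\sigma^2}<0.01,\qquad\theta=\sigma\sqrt b.
$$
Until the last part of the proof, $Z$ is a fixed calm set.

#### Negative marginals and overlaps

For sets $B$ and $S$, define
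$$
W(B,S)=\max_{B'\subseteq B}f(B'\mid S),\qquad\nu(B,S)=W(B,S)-f(B\mid S)\ge f(B\mid S)^- .
$$
Unlike $f(B\mid S)$, the quantity $W(B,S)$ is non-increasing in $S$ even when the sets overlap. Indeed, for $S\subseteq S'$ and $B'\subseteq B$,
$$
f(B'\mid S')=f(B'\setminus S'\mid S')\le f(B'\setminus S'\mid S)\le W(B,S).
$$

**Lemma B.1.** *Let $R$ be the union of a fixed number, at most $b-1$, of independent bundles. Let $B$ be an independent uniformly random set of a fixed size at most $g$. Then:*

1. $\mathbb E f(Z\cup R\cup B)\le4(\kappa+b)$;
2. $\mathbb E\,\nu(B,Z\cup R)\le8\gamma/b\le\eta/\theta^2$;
3. $\Pr[B\cap R\ne\varnothing\mid B]\le\gamma$.

*Proof.* Let $F(m)$ be the expectation of $f(Z\cup X)$ for a uniformly random set $X$ of size $m$. Submodularity makes $F$ concave on $\{0,\dots,n\}$. Calmness gives $F(0)\le\kappa$ and $F(g)-F(0)=\mathbb E X_0(Z)\le2$. Thus $F(m)\le\kappa+2b$ for $g\le m\le bg$.

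By (3), $g\le n/2$. For $m<g$, concavity and $F(n)\ge0$ therefore give $F(m)\le2F(g)\le2\kappa+4$. Conditioned on its size, which is at most $bg$, the set $R\cup B$ is uniform. This proves the first claim.

For the second claim, submodularity gives
$$
\nu(B,S)\le\sum_{u\in B}f\big(u\mid S\cup(B-u)\big)^- .
$$
Every set $Q$ satisfies $\sum_{u\in\mathcal N}f(u\mid Q)^-\le f(Q)$, since adding all elements of negative marginal to $Q$ leaves a non-negative value. If $u$ is a uniform element of $B$, then, given $B-u$, it is uniform among at least $n/2$ elements. Applying the first claim to $B-u$ gives
$$
\mathbb E\,\nu(B,Z\cup R)\le\frac{2g}n\cdot4(\kappa+b)\le\frac{8\gamma}b,
$$
where we used (3) and $\kappa\le T$.

The probability in the third claim is at most $g\cdot bg/n\le\gamma$. ∎

#### A tail inequality

For independent bundles $B_1,B_2,\dots$, write
$$
Y_s=f(Z\cup B_1\cup\dots\cup B_s),\qquad M_s=Y_s-Y_{s-1}.
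$$

**Lemma B.2.** *If $m$ is a median of $Y_s$, then for all $K,y>0$,*
$$
\Pr[|Y_s-m|\ge y]=O\left(\Big(\frac{sK^2}{y^2}\Big)^2+\frac s{y^2}\,\mathbb E\big[\min\{M_s^2,y^2\}\mathbf 1\{|M_s|>K\}\big]\right).
$$

*Proof.* Put $u=y/3$, and define
$$
x=\frac{sK^2}{u^2},\qquad H=\frac s{u^2}\,\mathbb E\big[\min\{M_s^2,u^2\}\mathbf 1\{|M_s|>K\}\big],\qquad G(a)=\Pr[Y_s-m\ge a].
$$
We may assume $x\le1/2$, and hence $K\le u$.

For $a\ge0$, let $\psi$ clip its argument to the interval $[m+a,m+a+u]$. The variable $\psi(Y_s)$ equals the left endpoint with probability at least $1/2$, and the right endpoint with probability $G(a+u)$. Its variance is thus at least $u^2G(a+u)/2$.

By Lemma 2.3 and symmetry, this variance is at most $s\,\mathbb E(\psi(Y_s)-\psi(Y_{s-1}))^2$. The squared difference is always at most $\min\{M_s^2,u^2\}$. When $|M_s|\le K$, it vanishes unless $Y_s-m\ge a-K$. Consequently,
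$$
G(a+u)\le2x\,G(a-K)+2H.
$$
Taking $a=0$ gives $G(u)\le2x+2H$. Taking $a=2u$ then gives $G(3u)\le2xG(u)+2H\le4x^2+4H$. The lower tail is bounded in the same way. ∎

#### Calm sets have little noise

Consider a group $(B_1,\dots,B_r)$ and a position $i$. Let $R_i$ be the union of the bundles at all other positions. The recursive halving of the group has $\log r$ pairs of sibling blocks $(D,D')$ in which $D$ contains position $i$. Let $D_{-i}$ be $D$ with that position deleted. We call position $i$ *$y$-quiet* if
$$
f(Z\cup D_{-i})\ge f(Z\cup D')-y
$$
for all these pairs. This event does not depend on $B_i$. Inequality (1) immediately gives the following fact for $y>0$.

> **(★)** If position $i$ is $y$-quiet, $B_i\cap R_i=\varnothing$, and $f(B_i\mid Z\cup R_i)\ge2y$, then bisection with respect to $Z$ ends at position $i$, all its margins are at least $y$, and $f(B_i\mid Z)\ge2y$.

**Lemma B.3.** *For suitable absolute constants $C_1$, $c_1$ and $\eta$, the following hold for every power of two $s\le b$.*

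**(a)** *If $0<y\le\theta$ and $s\le\max\{1,c_1y^2\}$, then each position in a group of length $s$ is $y$-quiet with probability at least $0.99$.*

**(b)** *For $2\le\lambda\le\theta$,*
$$
\Pr[|M_s|\ge\lambda]\le\lambda^{-5/2}+\lambda^{-1/2}/s.
$$

**(c)** *Let $Y'$ be distributed as $Y_s$, and let $Y$ be distributed as $Y_s$ or as $Y_{s-1}$. For $0<y\le\theta$,*
$$
\Pr[|Y-Y'|\ge y]\le C_1\big((s/y^2)^{10/9}+y^{-1/2}\big).
$$

*Proof.* We prove three implications, which together give the lemma by induction on $s$.

**Part (b) for $s$ implies part (c) for $s$.** Let $m$ be a median of $Y_s$, and let $x=s/y^2$. We first show that
$$
\Pr[|Y_s-m|\ge y]=O(x^{10/9}+y^{-1/2}). \tag{8}
$$
We may assume $x\le1$ and $y\ge4$. Let $K=2x^{-2/9}$, so that $2\le K\le2y^{4/9}\le y$. By (b),
$$
\begin{aligned}
\mathbb E\big[\min\{M_s^2,y^2\}\mathbf 1\{|M_s|>K\}\big]
&=K^2\Pr[|M_s|>K]+\int_K^y2\lambda\Pr[|M_s|>\lambda]\,d\lambda\\
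&\le5K^{-1/2}+3y^{3/2}/s.
\end{aligned}
$$
Lemma B.2 now gives the bound $O(x^2K^4+xK^{-1/2}+y^{-1/2})$, which is (8).

We also have $\Pr[|M_s|\ge y]\le2y^{-1/2}$, by (b) if $y\ge2$ and trivially otherwise. Apply this bound and (8) at $y/3$, and recall that $Y_{s-1}=Y_s-M_s$. The triangle inequality gives (c), with an absolute constant $C_1$.

**Part (c) for all powers of two below $s$ implies part (a) for $s$.** For $s=1$, the position is always quiet. Otherwise, a union bound over the block lengths $1,2,\dots,s/2$ bounds the failure probability by
$$
C_1\big((s/y^2)^{10/9}+y^{-1/2}\log s\big)\le C_1\big(c_1^{10/9}+2y^{-1/2}\log y\big).
$$
Since $y\ge c_1^{-1/2}$, this is at most $0.01$ when $c_1$ is small enough.

**Part (a) for all powers of two up to $s$ implies part (b) for $s$.** Fix $\lambda\in[2,\theta]$, and put $y=\lambda/4$ and $t=\lceil3\log\lambda\rceil+1$. Let $r$ be the largest power of two that is at most $\max\{1,\min\{s/t,c_1y^2\}\}$. Then
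$$
r\le s,\qquad t(r-1)\le s-1,\qquad r\le\lambda^2,\qquad\frac1r\le\frac{2t}s+\frac{32}{c_1\lambda^2}. \tag{9}
$$

Call a set $B$ of size $g$ *persistent* if $\Pr[W(B,Z\cup R)\ge\lambda]\ge1/2$, where $R$ is the union of $r-1$ independent bundles. Let $\beta$ be the probability that a bundle is persistent.

Choose $t$ disjoint subsequences of $B_1,\dots,B_{s-1}$, each of length $r-1$. If $M_s\ge\lambda$, then the monotonicity of $W$ gives $W(B_s,Z\cup R)\ge\lambda$ for the union $R$ of each subsequence. Given $B_s$, these $t$ events are independent. Hence
$$
\Pr[M_s\ge\lambda]\le\beta+2^{-t}\le\beta+\lambda^{-3}/2. \tag{10}
$$

To bound $\beta$, consider a fresh group of length $r$. Let $\mathcal E_i$ be the event that position $i$ is $y$-quiet and
$$
B_i\cap R_i=\varnothing,\qquad W(B_i,Z\cup R_i)\ge\lambda,\qquad\nu(B_i,Z\cup R_i)\le\lambda/2.
$$
Condition on any persistent value of $B_i$. By (a) and Lemma B.1, the first three of these four requirements then hold with probability at least $1/2-0.01-\gamma\ge1/4$. Without conditioning, the last one fails with probability at most $2\eta/(\theta^2\lambda)\le2\eta\lambda^{-3}$. Thus $\Pr[\mathcal E_i]\ge\beta/4-2\eta\lambda^{-3}$.

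On $\mathcal E_i$ we have $f(B_i\mid Z\cup R_i)\ge\lambda/2=2y$. By (★), bisection then ends at position $i$, with a bundle whose marginal is at least $\lambda/2\ge1$. In particular, the events $\mathcal E_i$ are disjoint. Calmness now gives
$$
r\,(\beta/4-2\eta\lambda^{-3})\le\Pr[X_{\log r}(Z)\ge\lambda/2]\le\frac{2\eta(1+\log r)^3}\lambda .
$$

Finally, Lemma B.1 gives $\Pr[M_s\le-\lambda]\le\eta\lambda^{-3}$. Combining the last two bounds with (9) and (10),
$$
\Pr[|M_s|\ge\lambda]\le\frac{\lambda^{-3}}2+O(\eta\log^4\lambda)\Big(\lambda^{-3}+\frac1{s\lambda}\Big),
$$
where the hidden constant depends only on $c_1$. Since $\log^4\lambda=O(\sqrt\lambda)$, a sufficiently small absolute constant $\eta$ gives (b). ∎

#### Surviving the tournament

For the analysis, bisect all $T$ groups to the end, including those that the algorithm abandons. Every group then has a $d$-score for each $d\le L$, which depends only on that group and on $Z$.

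Say that a group *delivers* an element $o$ if its final bundle contains $o$ and all its margins are at least $\theta$. Let $\delta_o(Z)$ be the probability of this event.

**Lemma B.4.** *For a sufficiently large absolute constant $\sigma\ge c_1^{-1/2}$, every element $o$ satisfies $\Pr[o\in U\mid Z]\ge T\delta_o(Z)/2$.*

*Proof.* Fix $1\le d\le L$, and let $e=\lceil d/8\rceil$. If a group has $d$-score at least $\theta$, then its $e$-th margin is at least $\theta$. That step compares one of $2^{e-1}$ fixed pairs of blocks of length $b/2^e$. By Lemma B.3(c) and $b\ge2^d$, this has probability at most
$$
\begin{aligned}
2^{e-1}C_1\big((2^{-e}\sigma^{-2})^{10/9}+\sigma^{-1/2}2^{-d/4}\big)
&\le C_1\sigma^{-1/2}\big(2^{-e/9}+2^{-d/8}\big)\\
&\le2C_1\sigma^{-1/2}2^{-d/72}.
\end{aligned}
$$
Choose $\sigma$ so large that $2C_1\sigma^{-1/2}\sum_{d\ge1}d^2\,2^{-d/72}\le1/4$.

Fix one group. By Markov's inequality and a union bound, with probability at least $3/4$ the following holds for all $d$: fewer than $T/d^2$ of the other groups have $d$-score at least $\theta$. Also, with probability at least $1-p\ge1-\gamma$, no other group contains $o$.

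Both events hold with probability at least $1/2$, and they are independent of the fixed group. If they hold and this group delivers $o$, then it survives every round, so $o\in U$. These outcomes are disjoint for the $T$ choices of the fixed group, because it is the only group containing $o$. Summing over the groups proves the lemma. ∎

#### Recovering the value of the optimum

From now on $Z$ is random. Consider the following experiment, independent of $Z$. Choose a uniform position $i$ in a group of length $b$, draw the other $b-1$ bundles, and let $R$ be their union. Also draw a uniform set $C$ of size $g-1$.

Call an element $o$ *visible* if position $i$ is $\theta$-quiet and
$$
o\notin C,\qquad(C+o)\cap R=\varnothing,\qquad f(C+o\mid Z\cup R)\ge2\theta.
$$
If $o$ is visible, then by (★), placing $C+o$ at position $i$ gives a group that delivers $o$ from that position. Deliveries from different positions are disjoint events. Moreover, a bundle equals a given set $C+o$ with probability $\binom ng^{-1}\ge\frac gn\binom n{g-1}^{-1}$. Therefore
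$$
\delta_o(Z)\ge\frac{bg}n\Pr[o\text{ is visible}\mid Z].
$$
Together with (2) and Lemma B.4, this gives
$$
\mathbb E f(OPT\cap U)\ge\frac p2\,\mathbb E\Big[\mathbf 1\{Z\text{ is calm}\}\sum_{o\in OPT\text{ visible}}w(o)\Big]. \tag{11}
$$

Let $Q=Z\cup R\cup C$. Let $\mathcal G$ be the event that $Z$ is calm, position $i$ is $\theta$-quiet, and
$$
C\cap R=\varnothing,\qquad f(C\mid Z\cup R)\ge-\theta,\qquad f(Q)\le V/4,\qquad f(OPT\cup Q)\ge V/2.
$$
Given a calm $Z$, quietness fails with probability at most $0.01$, by Lemma B.3(a) and $b\le c_1\theta^2$. By Lemma B.1, Markov's inequality and (3), the next three conditions fail with probabilities at most $\gamma$, $8\gamma$ and $16\gamma$.

For the last condition we do not condition on $Z$. Let $Q'$ equal $Q$ when the condition fails, and $\varnothing$ otherwise. Each element lies in $Q'$ with probability at most $\gamma+bg/n\le2\gamma$. Lemma 2.1, applied to $S\mapsto f(OPT\cup S)$, gives
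$$
(1-2\gamma)V\le\mathbb E f(OPT\cup Q')\le V-\frac V2\Pr[f(OPT\cup Q)<V/2].
$$
So this condition fails with probability at most $4\gamma$. In total, $\Pr[\mathcal G]\ge0.89-29\gamma\ge1/2$.

Suppose that $\mathcal G$ occurs. An element $o$ with $f(o\mid Q)\ge3\theta$ lies outside $Q$ and satisfies $f(C+o\mid Z\cup R)\ge2\theta$, so it is visible. Now expand
$$
\frac V4\le f(OPT\mid Q)=\sum_lf\big(o_l\mid Q\cup\{o_1,\dots,o_{l-1}\}\big).
$$
The $l$-th term is zero if $o_l\in Q$, and is at most $\min\{w(o_l),f(o_l\mid Q)\}$ otherwise. Hence
$$
\frac V4\le\sum_{o\in OPT\text{ visible}}w(o)+3\theta k.
$$
By (3), $\theta k\le\sigma\sqrt\gamma\,V\le V/24$. The visible elements of $OPT$ therefore have total weight at least $V/8$. Substituting in (11),
$$
\mathbb E f(OPT\cap U)\ge\frac p2\cdot\frac12\cdot\frac V8=\frac{pV}{32}.\qquad∎
$$

### B.3 Proof of Theorem 4.2

For an input $x$, let $\Pi=\Pi(x)$ be the orthogonal projection onto the span of the indicator vectors of the queries made on $x$. It is a function of the transcript and takes finitely many values. It satisfies
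$$
\sum_j\Pi_{jj}\le q\qquad\text{and}\qquad\sum_j\Pi_{lj}^2=\Pi_{ll}.
$$
For $z\in(0,1)$, put $\Lambda(z)=z^{-2}+(1-z)^{-2}$, so that $\varphi(z)\Lambda(z)\le30$. The quantity
$$
\Xi=\mathbb E\sum_l\Pi_{ll}\,\Lambda(x_l)
$$
is therefore finite. We first prove (4) and (5) with an error term that involves $\Xi$, and then use (4) itself to show that $\Xi=O(q)$.

**Changing a coordinate without changing the transcript.** Fix $j$ and $t$, and let $\Delta=\max\{1,t\}$. Let $\mathcal A$ be the set of $x\in(0,1)^m$ with $\Pi_{jj}\le1/2$. For $x\in\mathcal A$, define
$$
v=v(x)=\frac{t-x_j}{1-\Pi_{jj}}\,(e_j-\Pi e_j),
$$
where $e_j$ is the $j$-th unit vector. Then $v_j=t-x_j$, and $v_l^2\le4\Delta^2\Pi_{lj}^2$ for $l\ne j$. The vector $v$ is orthogonal to every query made on $x$. By induction over the queries, the inputs $x+v$ and $x-v$ produce the same transcript as $x$.

Define
$$
r_\pm(x)=\prod_{l\ne j}\frac{\varphi(x_l\pm v_l)}{\varphi(x_l)}\quad\text{for }x\in\mathcal A,\qquad r_\pm(x)=0\quad\text{otherwise}.
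$$
We claim that every non-negative function $h$ of the transcript satisfies
$$
\mathbb E[h\,r_+]\le\mathbb E_{j,t}h,\qquad\text{and that}\qquad\mathbb E\,r_-\le1. \tag{12}
$$

To see this, fix $x_j=s$, and let $x_{-j}$ denote the remaining coordinates. Consider the two maps $x_{-j}\mapsto(x\pm v)_{-j}$ on the corresponding section of $\mathcal A$.

Each map is injective. Indeed, its value determines the whole vector $x\pm v$, whose $j$-th coordinate is $t$ or $2s-t$, respectively. This vector determines the transcript, hence $\Pi$ and $v$, and hence $x$. Each map is also a translation on each of the finitely many measurable pieces on which $\Pi$ is constant.

Both maps therefore preserve Lebesgue measure onto their images. Changing variables, extending the integrals from these images to all of $\mathbb R^{m-1}$, and averaging over $s$ proves (12).

**Comparing the two distributions.** If $u^2\Lambda(z)<1$, then $z\pm u\in(0,1)$ and
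$$
\frac{\sqrt{\varphi(z+u)\varphi(z-u)}}{\varphi(z)}=\Big(1-\frac{u^2}{z^2}\Big)\Big(1-\frac{u^2}{(1-z)^2}\Big)\ge1-u^2\Lambda(z).
$$
Let
$$
\omega_j=\min\Big\{1,\ \mathbf 1\{\Pi_{jj}>1/2\}+4\Delta^2\sum_l\Pi_{lj}^2\Lambda(x_l)\Big\}.
$$
When $\omega_j<1$, multiplying the previous inequality over $l\ne j$ gives $\sqrt{r_+r_-}\ge1-\omega_j$. When $\omega_j=1$, the same bound is trivial. Hence
$$
\sqrt{r_+}+\sqrt{r_-}\ge2(r_+r_-)^{1/4}\ge2(1-\omega_j).
$$
By (12), $\mathbb E\sqrt{r_-}\le1$. Writing $r=r_+$, we obtain $\mathbb E\sqrt r\ge1-2\mathbb E\omega_j$, and so
$$
\mathbb E(1-\sqrt r)^2+(1-\mathbb E r)=2-2\mathbb E\sqrt r\le4\mathbb E\omega_j. \tag{13}
$$
Both terms on the left are non-negative, the second by (12).

Apply (12) to $1-h_j$, and use $r\le2+2(1-\sqrt r)^2$ together with (13). This gives
$$
\mathbb E_{j,t}h_j\le\mathbb E[h_jr]+1-\mathbb E r\le2\mathbb E h_j+8\mathbb E\omega_j.
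$$
Similarly, apply (12) to $h_j$, and use $1\le2r+2(1-\sqrt r)^2$. This gives
$$
\mathbb E h_j\le2\mathbb E_{j,t}h_j+8\mathbb E\omega_j.
$$
At most $2q$ indices have $\Pi_{jj}>1/2$, so $\sum_j\mathbb E\omega_j\le2q+4\Delta^2\Xi$. Thus (4) and (5) hold with the error term
$$
16q+32\Delta^2\Xi. \tag{14}
$$

**Bounding $\Xi$.** It remains to rule out that an adaptive algorithm concentrates its queries on coordinates near $0$ or $1$, where $\Lambda$ is large. Apply (4), with the error term (14), to $h_j=\Pi_{jj}$. For every $t\in[0,1]$, we get
$$
\Phi(t):=\sum_j\mathbb E_{j,t}\Pi_{jj}\le18q+32\Xi.
$$
Since the coordinates are independent,
$$
\Xi=\int_0^1\varphi(t)\Lambda(t)\Phi(t)\,dt\qquad\text{and}\qquad\int_0^1\varphi(t)\Phi(t)\,dt=\mathbb E\sum_j\Pi_{jj}\le q.
$$
Let $\delta=1/3840$. As $\varphi\Lambda\le30$, the values of $t$ within distance $\delta$ of $0$ or $1$ contribute at most $60\delta(18q+32\Xi)\le q+\Xi/2$ to the first integral. Elsewhere $\Lambda\le2\delta^{-2}$, so the remaining values contribute at most $2\delta^{-2}q$.

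Since $\Xi$ is finite, it follows that $\Xi\le(2+4\delta^{-2})q$. Substituting this in (14) completes the proof. ∎
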